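\documentclass[11pt,reqno]{amsart}
\usepackage[comma]{natbib}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cx}{\leq_{\rm cx}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Poi}{\mathsf{Poisson}}

\begin{document}

\title[]{Convex ordering of parasite burdens in hosts of finite age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare parasite burdens in hosts of finite age when infections arrive as a Poisson process and the total parasite death rate is convex in the burden. For constant infection rates, with the mean burden and the mean lifetime of a solitary parasite held fixed, the burden decreases in the convex order both with host age and with the strength of density dependence. This can fail if the per capita death rate is only assumed to be non-decreasing. For two deterministic time-varying infection rates that cross once and give the same mean burden, the earlier exposure gives the smaller burden in the convex order. Over all deterministic infection rates giving a fixed mean, the sharp upper bound is the Poisson distribution. When the reciprocals of the total death rates are summable, the sharp lower bound is given by the pure death process started from infinity.
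\end{abstract}

\maketitle

\section{Introduction}

A host is born without parasites and acquires them one at a time, at the points of a Poisson process of rate $\phi$. While it carries $m$ parasites, each of them dies at rate $\sigma(m)$. We assume throughout that
\begin{equation}
0<\sigma(1)\leq\sigma(2)\leq\cdots<\infty. \label{eq:sigma}
\end{equation}
Host survival is independent of burden, so the burden $X_t$ of a living host of age $t$ is an immigration-death process with $X_0=0$. This is the model of \citet{AG:82} and \citet{BP:00}. We write
\[
d(m)=m\sigma(m),\qquad d(0)=0,\qquad v(m)=d(m+1)-d(m)>0,
\]
for the total death rate and its increments. Most of our results require that $d$ is convex, that is,
\begin{equation}
v(0)\leq v(1)\leq v(2)\leq\cdots. \label{eq:convex}
\end{equation}
As $t\to\infty$, the burden approaches the equilibrium distribution
\begin{equation}
\frac{1}{Z(\phi,\sigma)}\,\frac{\phi^m}{d(1)\cdots d(m)},\qquad m\geq 0, \label{eq:equilibrium}
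\end{equation}
where $Z(\phi,\sigma)$ normalises the probabilities. Condition (\ref{eq:convex}) holds in both of the standard cases.

\begin{example}
If $\sigma(m)=m^{\nu-1}$ and $\nu\geq1$, then $d(m)=m^\nu$. The equilibrium is the Conway-Maxwell-Poisson distribution \citep{CM:62}.
\end{example}

\begin{example}
If $\sigma(m)=\nu+m$ and $\nu>-1$, then $d(m)=m(m+\nu)$. The equilibrium is the Bessel distribution \citep{YK:00}.
\end{example}

\citet{Poulin:93} proposed measuring the aggregation of parasites through the Lorenz curve. For distributions with a common mean, the ordering of Lorenz curves is the same as the convex order \citep[Section 3.A]{SS:07}. It then implies the corresponding ordering of the Gini index, the Pietra index and the variance-to-mean ratio.

\begin{definition}
We write $X\cx Y$, and call this the \emph{convex order}, if $\E\psi(X)\leq\E\psi(Y)$ for each convex $\psi$ for which both sides exist. For counts with finite means, this holds exactly when $\E X=\E Y$ and $\E(X-j)_+\leq\E(Y-j)_+$ for every integer $j\geq1$.
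\end{definition}

\citet{BP:00} showed that (\ref{eq:equilibrium}) is under-dispersed unless $\sigma$ is constant, and \citet{DG:16} showed that the Conway-Maxwell-Poisson distribution with $\nu\geq1$ lies below the Poisson in the convex order. \citet[Theorem 1]{CMV:26} proved that whenever $\sigma_2/\sigma_1$ is non-increasing, the equilibrium for $\sigma_1$ is smaller in the convex order than the equilibrium for $\sigma_2$ with the same mean. Their proof uses the product form (\ref{eq:equilibrium}), which is lost at finite ages.

Away from equilibrium, \citet{McV:24} proved that the burden decreases with age in the Lorenz order in the Tallis-Leyton model. There the parasites do not interact, and the mean changes with age. For non-linear pure death processes, \citet{BD:87} and \citet{BrD:93} determined the sign of the correlation between individuals when the per capita rate is monotone, which gives a comparison of variances.

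We ask what becomes of the equilibrium ordering in hosts of finite age. In particular, if two cohorts have the same mean burden, but one acquired its parasites earlier than the other, which is the more aggregated? We have not seen this considered for density-dependent deaths. To include changing levels of transmission, we let the infection rate vary.

\begin{definition}
An \emph{exposure history} is a deterministic, bounded, piecewise continuous infection rate $\phi:[0,a]\to[0,\infty)$. We say $\phi_1$ is \emph{earlier} than $\phi_2$ if, for some $t_0$, we have $\phi_1\geq\phi_2$ on $[0,t_0)$ and $\phi_1\leq\phi_2$ on $(t_0,a]$. Histories of different lengths are compared after adding an initial period of zero exposure to the shorter one.
\end{definition}

Under (\ref{eq:convex}), Theorem \ref{thm:main} extends the ordering of \citet{CMV:26} to every age, with age measured in mean lifetimes of a solitary parasite. It also shows that older cohorts are less aggregated at a given mean. Proposition \ref{prop:fail} shows that (\ref{eq:sigma}) alone, which is enough at equilibrium, is not enough for this. Theorem \ref{thm:timing} shows that, under (\ref{eq:convex}), earlier exposure gives less aggregation at a given mean. Theorem \ref{thm:extreme} gives the extremes over all exposure histories. Its upper bound needs only (\ref{eq:sigma}), while its lower bound assumes (\ref{eq:convex}) and $\sum_m 1/d(m)<\infty$.

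The proofs use total positivity in place of the product form.

\begin{definition}
A non-negative function $A$ of two ordered variables is \emph{totally positive of order two} (TP$_2$) if $A(i,k)A(j,l)\geq A(i,l)A(j,k)$ whenever $i<j$ and $k<l$.
\end{definition}

If $A$ is TP$_2$, then the distribution proportional to $A(i,\cdot)$ increases with $i$ in the likelihood ratio order, and hence stochastically \citep[Theorem 1.C.1]{SS:07}. We also use Chebyshev's covariance inequality: two non-decreasing functions of one random variable have non-negative covariance.

\section{Main results}

\subsection{Mean parametrisation}\label{sec:mean}

Fix an age $a$ and an exposure history $\phi$. Let $P_{s,t}$ be the transition kernel of $X$, and put $p_t(m)=\Prob(X_t=m)$ and $G_k=\Prob(X_a>k)$. The number $N$ of infections up to age $a$ is Poisson, and $X_t\leq N$. By the usual coupling, $X$ is stochastically increasing in its initial state and in $\phi$, and stochastically decreasing in $d$.

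A path has finitely many jumps. With respect to Lebesgue measure on the jump times and counting measure on the sequence of states, its density is
\begin{equation}
\prod_{\text{infection times }t}\phi(t)\prod_{\text{death times }t}d(X_{t-})\;\exp\left(-\int_0^a\{\phi(t)+d(X_t)\}\,\dd t\right). \label{eq:density}
\end{equation}
By Scheff\'e's lemma, the law of the path is continuous in total variation in each of the parameters that we vary below.

We first find the effect of one extra parasite. Define
\[
w_{s,t}(X)=\exp\left(-\int_s^t v(X_u)\,\dd u\right),\qquad Q_{s,t}(m,k)=\E\left[w_{s,t}(X);\,X_t=k\mid X_s=m\right].
\]
Couple two hosts with burdens $n$ and $n+1$ so that they share infections, they each lose a parasite together at rate $d(n)$, and the second alone loses one at rate $v(n)$. After a loss of the last kind they remain equal. Given the lower path $X$, the two hosts still differ at time $t$ with probability $w_{s,t}(X)$. Therefore
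\begin{equation}
\Prob(X_t>k\mid X_s=m+1)-\Prob(X_t>k\mid X_s=m)=Q_{s,t}(m,k). \label{eq:extra}
\end{equation}
For constant rates, this is a case of the intertwining relation of \citet{CJ:13}. An extra infection at age $t$ thus raises $G_k$ by
\begin{equation}
K(t,k)=\sum_{m\geq0}p_t(m)Q_{t,a}(m,k)=\E\left[w_{t,a}(X);\,X_a=k\right]. \label{eq:K}
\end{equation}
This is continuous in $t$, is at most $\Prob(N\geq k)$, and is positive if $\int_0^a\phi>0$.

Now use the history $\phi+yh$, where $h$ is an exposure history and $y\geq0$. Increasing $y$ by $\varepsilon$ adds an independent Poisson process of rate $\varepsilon h$, which has two or more points with probability $O(\varepsilon^2)$. Hence
\begin{equation}
\frac{\partial G_k}{\partial y}=\int_0^a h(t)K(t,k)\,\dd t, \label{eq:dphi}
\end{equation}
with $K$ evaluated for $\phi+yh$. The argument gives the right derivative, and this is the derivative because it is continuous in $y$.

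For constant $\phi$, it follows that $\E X_a=\sum_kG_k$ is continuous and strictly increasing in $\phi$. It is at most $\phi a$. Also $X_a\to\infty$ in probability as $\phi\to\infty$. Indeed, for fixed $k$, with probability tending to one the last $\phi^{-1/2}$ units of time contain more than $k$ infections and no death from any of the states $1,\ldots,k+1$, and then $X_a>k$. So each $\mu>0$ is the mean burden at age $a$ for exactly one constant infection rate. We denote the resulting distribution by $\pi^a(\mu,\sigma)$, and the equilibrium with mean $\mu$ by $\pi^\infty(\mu,\sigma)$. Changing the unit of time gives
\begin{equation}
\pi^{a}(\mu,\sigma)=\pi^{1}(\mu,a\sigma). \label{eq:scale}
\end{equation}

If $\phi=\lambda/a$ and $a\to0$, then $X_a$ converges to $\Poi(\lambda)$. If $\phi$ is fixed and $a\to\infty$, then $X_a$ converges to (\ref{eq:equilibrium}). In both cases $X_a$ is stochastically dominated by its limit, so the means converge as well. Bracketing the infection rate that gives mean $\mu$ between rates whose limiting means are $\mu\pm\varepsilon$, we obtain the weak limits
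\begin{equation}
\lim_{a\to0}\pi^a(\mu,\sigma)=\Poi(\mu),\qquad \lim_{a\to\infty}\pi^a(\mu,\sigma)=\pi^\infty(\mu,\sigma). \label{eq:limits}
\end{equation}
The convex order passes to such limits, since $\E(X-j)_+=\mu-j+\E(j-X)_+$.

\subsection{Convex ordering in $\sigma$ and age}

The next lemma uses the path-switching method of \citet{KM:59}, and part (i) is their result for the present kernels.

\begin{lemma}\label{lem:tp}
For any exposure history the following hold.
\begin{enumerate}[(i)]
\item The kernels $P_{s,t}$ and $Q_{s,t}$ are TP$_2$.
\item If $d$ is convex, then
\begin{equation}
K(s,k)K(t,l)\geq K(s,l)K(t,k),\qquad 0\leq s<t\leq a,\quad k<l. \label{eq:tpK}
\end{equation}
The inequality is strict if $k=0$, $v(l)>v(0)$ and $\int_0^s\phi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be independent burden processes with the same rates. Almost surely they never jump together, so they cannot change order without meeting. Suppose we exchange the two paths before, or after, an interval on which they agree. This leaves the product of their densities (\ref{eq:density}) unchanged, and likewise every product $w_{s,t}(X)w_{s,t}(Y)$.

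For (i), take $X_s=i<j=Y_s$ and $k<l$. Exchanging the paths from their first meeting onwards maps the event $\{X_t=l,Y_t=k\}$ one-to-one into $\{X_t=k,Y_t=l\}$. Integrating without and with the weight $w_{s,t}(X)w_{s,t}(Y)$ gives the two claims.

For (ii), take $X_0=Y_0=0$, and put $B=\{X_a=k,Y_a=l\}$ and $W=w_{t,a}(X)w_{t,a}(Y)$. On $B$, let $\tau$ be the last time the paths separate, so that $X<Y$ on $[\tau,a]$. Form $(X',Y')$ by exchanging the paths on $[0,\tau)$. This is an involution of $B$ that preserves both probability and $W$. We have $X'=Y$ before $\tau$ and $X'=X<Y$ afterwards, so $w_{s,t}(X')\geq w_{s,t}(Y)$ by (\ref{eq:convex}). Thus
\[
K(s,k)K(t,l)=\E[Ww_{s,t}(X);B]=\E[Ww_{s,t}(X');B]\geq\E[Ww_{s,t}(Y);B]=K(s,l)K(t,k).
\]
Under the additional conditions, there is positive probability that $X=0$ on $[0,a]$ and $Y=l$ on $[s,a]$. On that event $w_{s,t}(X')>w_{s,t}(Y)$.
\end{proof}

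\begin{theorem}\label{thm:main}
Suppose $m\sigma_1(m)$ and $m\sigma_2(m)$ are convex and $\sigma_2(m)/\sigma_1(m)$ is non-increasing in $m$. If $a_1,a_2\in(0,\infty)$ satisfy $a_1\sigma_1(1)\geq a_2\sigma_2(1)$, then for every $\mu>0$,
\[
\pi^{a_1}(\mu,\sigma_1)\cx\pi^{a_2}(\mu,\sigma_2).
\]
\end{theorem}

\begin{proof}
By (\ref{eq:scale}), we may assume that $a_1=a_2=a$ and that $\gamma=\sigma_1/\sigma_2$ is non-decreasing and at least one. Put $d_i(m)=m\sigma_i(m)$ and $e=d_1-d_2\geq0$. For $x\in[0,1]$, consider the convex total death rate $d=d_2+xe$ with a constant infection rate $\phi$. The kernels are now homogeneous in time, and we write $P_t=P_{0,t}$ and $Q_t=Q_{0,t}$. We shall move from $x=0$ to $x=1$ at a fixed mean, and express the change in $\E(X_a-j)_+$ as a covariance.

For $0<x<1$ and $t>0$, define
\[
g(t,m)=e(m+1)\frac{p_t(m+1)}{p_t(m)}.
\]
We claim that $g$ is bounded and non-decreasing in each argument. By Lemma \ref{lem:tp}(i), $p_t(m)P_t(i,m+1)\geq p_t(m+1)P_t(i,m)$ for all $i\geq0$. Multiplying by $p_s(i)$ and summing over $i$ gives $g(t+s,m)\geq g(t,m)$. Next, compute the time derivative of $\Prob(X_t>m)$ from the forward equation and from the backward equation. By (\ref{eq:extra}), the two expressions are
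\[
\phi\, p_t(m)-d(m+1)p_t(m+1)=\phi\,Q_t(0,m).
\]
Hence
\[
g(t,m)=\phi\,\frac{e(m+1)}{d(m+1)}\left(1-\frac{Q_t(0,m)}{p_t(m)}\right).
\]
The sequence $e/d=(\gamma-1)/\{1+x(\gamma-1)\}$ is non-decreasing, with values in $[0,1/x]$. The ratio $Q_t(0,m)/p_t(m)$ lies in $[0,1]$. It equals $K(0,m)/K(t,m)$ for a host of age $t$, so it is non-increasing in $m$ by Lemma \ref{lem:tp}(ii). This proves the claim, with $0\leq g\leq\phi/x$.

The derivatives of $G_k$ are
\begin{equation}
\begin{split}
\frac{\partial G_k}{\partial\phi}&=\int_0^a\sum_{m\geq0}p_t(m)Q_{a-t}(m,k)\,\dd t,\\
\frac{\partial G_k}{\partial x}&=-\int_0^a\sum_{m\geq0}g(t,m)\,p_t(m)Q_{a-t}(m,k)\,\dd t.
\end{split}\label{eq:partials}
\end{equation}
The first formula is (\ref{eq:dphi}). For the second, let $\Prob^*$ denote probability conditional on the infection times. Under $\Prob^*$ the state space is finite, and variation of constants shows that $-\partial_x\Prob^*(X_a>k)$ equals
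\[
\int_0^a\sum_{m\geq0}e(m+1)\Prob^*(X_t=m+1)\left\{\Prob^*(X_a>k\mid X_t=m+1)-\Prob^*(X_a>k\mid X_t=m)\right\}\dd t.
\]
The expression in braces is non-negative and depends only on the infections after $t$, while $\Prob^*(X_t=m+1)$ depends only on those up to $t$. Integrate over an interval of $x$ and take expectations. Independence, Tonelli's theorem and (\ref{eq:extra}) give the integrated form of the second formula. The summands in (\ref{eq:partials}) are continuous in $(x,\phi)$, and we have the bounds $g\leq\phi/x$, $p_t(m)\leq\Prob(N\geq m)$ and $K(t,k)\leq\Prob(N\geq k)$. So the right sides of (\ref{eq:partials}) are continuous, and are summable over $k$ locally uniformly. This proves (\ref{eq:partials}) and allows us to differentiate $\E(X_a-j)_+=\sum_{k\geq j}G_k$ term by term.

Now choose $\phi=\phi(x)$ so that $\E X_a=\mu$. The mean is jointly continuous and strictly increasing in $\phi$, so $\phi(x)$ is continuous on $[0,1]$. It is differentiable on $(0,1)$ by the implicit function theorem. Fix $x\in(0,1)$, and let $(T,M,L)$ have joint density
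\[
C^{-1}p_t(m)Q_{a-t}(m,k),\qquad 0<t<a,\quad m,k\geq0,
\]
where $C$ is the normalising constant. By (\ref{eq:partials}),
\[
\frac{\dd}{\dd x}\E(X_a-j)_+=C\,\E\left[\{\phi'(x)-g(T,M)\}\mathbf 1(L\geq j)\right].
\]
The left side vanishes for $j=0$, so $\phi'(x)=\E g(T,M)$. Therefore
\begin{equation}
\frac{\dd}{\dd x}\E(X_a-j)_+=-C\operatorname{Cov}\bigl(g(T,M),\mathbf 1(L\geq j)\bigr). \label{eq:cov}
\end{equation}
It remains to show that this covariance is non-negative, which we do by conditioning on $T$.

Given $T=t$ and $M=m$, the law of $L$ is proportional to $Q_{a-t}(m,\cdot)$. By Lemma \ref{lem:tp}(i), $\Prob(L\geq j\mid T=t,M=m)$ is non-decreasing in $m$. So is $g(t,m)$, and Chebyshev's inequality gives
\begin{equation}
\operatorname{Cov}\bigl(g(T,M),\mathbf 1(L\geq j)\mid T\bigr)\geq0. \label{eq:within}
\end{equation}

Given only $T=t$, the law of $L$ is proportional to $K(t,\cdot)$. By Lemma \ref{lem:tp}(ii), $\Prob(L\geq j\mid T=t)$ is non-decreasing in $t$. The law of $M$ given $T=t$ is proportional to $p_t(m)S_{a-t}(m)$, where
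\[
S_r(m)=\sum_kQ_r(m,k)=\E[w_{0,r}(X)\mid X_0=m].
\]
By monotone coupling and (\ref{eq:convex}), each $S_s$ is a non-increasing sequence. Since $Q_r$ is TP$_2$,
\[
\frac{S_{r+s}(m)}{S_r(m)}=\frac{\sum_kQ_r(m,k)S_s(k)}{\sum_kQ_r(m,k)}
\]
is non-increasing in $m$. Thus $S_{a-t}(m)$ is TP$_2$ in $(t,m)$. We saw above that $p_t(m+1)/p_t(m)$ is non-decreasing in $t$, so the product $p_t(m)S_{a-t}(m)$ is also TP$_2$. It follows that $M$ is stochastically increasing in $T$. As $g$ is non-decreasing in both arguments, $\E[g(T,M)\mid T=t]$ is non-decreasing in $t$. A second use of Chebyshev's inequality gives
\begin{equation}
\operatorname{Cov}\bigl(\E[g(T,M)\mid T],\,\Prob(L\geq j\mid T)\bigr)\geq0. \label{eq:between}
\end{equation}
By (\ref{eq:within}), (\ref{eq:between}) and the law of total covariance, the derivative (\ref{eq:cov}) is non-positive. So $\E(X_a-j)_+$, which is continuous on $[0,1]$, is no larger at $x=1$ than at $x=0$.
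\end{proof}

Setting $a_i=b/\sigma_i(1)$ and letting $b\to\infty$ recovers the theorem of \citet{CMV:26} for convex total death rates. Setting $\sigma_1=\sigma_2$ and using (\ref{eq:limits}) shows that age leads monotonically from the Poisson distribution to the equilibrium.

\begin{corollary}\label{cor:age}
If $d$ is convex and $0<a<b<\infty$, then
\[
\pi^\infty(\mu,\sigma)\cx\pi^{b}(\mu,\sigma)\cx\pi^{a}(\mu,\sigma)\cx\Poi(\mu).
\]
\end{corollary}

\begin{example}[Conway-Maxwell-Poisson rates]
For $\sigma(m)=m^{\nu-1}$ we have $\sigma(1)=1$. At a fixed mean, the burden therefore decreases in the convex order both in $\nu\geq1$ and in age.
\end{example}

\begin{example}[Bessel rates]
For $\sigma_i(m)=\nu_i+m$ with $-1<\nu_1\leq\nu_2$, Theorem \ref{thm:main} applies whenever $(1+\nu_1)a_1\geq(1+\nu_2)a_2$. Equivalently, for $\sigma(m)=1+c(m-1)$ and a fixed mean, the burden decreases in the convex order both in $c>0$ and in age.
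\end{example}

Convexity cannot be replaced by (\ref{eq:sigma}). Corollary \ref{cor:age}, and hence Theorem \ref{thm:main}, fails whenever the density dependence levels off at a finite burden.

\begin{proposition}\label{prop:fail}
Suppose $\sigma$ satisfies (\ref{eq:sigma}), is not constant, and is constant on $\{m_0,m_0+1,\ldots\}$. Fix $a\in(0,\infty)$. For each sufficiently large $\mu$, the relation $\pi^b(\mu,\sigma)\cx\pi^a(\mu,\sigma)$ is false for $b=\infty$ and for all sufficiently large finite $b$.
\end{proposition}

\begin{proof}
Choose the unit of time so that $\sigma(m_0)=1$. Then $\eta(m)=m-d(m)$ is non-negative, vanishes for $m\geq m_0$, and has $\eta(1)>0$. Let $Y\sim\pi^\infty(\mu,\sigma)$, with infection rate $\phi_\infty$. From (\ref{eq:equilibrium}), $\E d(Y)=\phi_\infty$. As $Y\cx\Poi(\mu)$ \citep[Corollary 2]{CMV:26},
\[
\mu-\phi_\infty=\E\eta(Y)=O(\E e^{-Y})=O(e^{-\mu/2}).
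\]
Let $\phi$ be the infection rate for $\pi^a(\mu,\sigma)$, and put $\lambda=\phi(1-e^{-a})$. The mean of $X_t$ has derivative $\phi-\E X_t+\E\eta(X_t)$, and $p_t(1)\geq\phi te^{-(\phi+1)t}$. Therefore
\[
\mu-\lambda=\int_0^ae^{t-a}\,\E\eta(X_t)\,\dd t\geq\frac{\eta(1)e^{-a}}{\phi}\int_0^{\phi a}ze^{-z}\,\dd z.
\]
Since $\mu/a\leq\phi\leq\mu/(1-e^{-a})$, the right side is of order $1/\mu$. Hence $\lambda<\phi_\infty$ for all large $\mu$.

Because $d(m)\geq(m-m_0)_+$, the burden $X_a$ is stochastically at most $m_0+\Poi(\lambda)$. Because $\sigma\leq1$, we have $Z(\phi_\infty z,\sigma)\geq e^{\phi_\infty z}$. For large enough $z$, then,
\[
\E z^{X_a}\leq z^{m_0}e^{\lambda(z-1)}<\frac{e^{\phi_\infty z}}{Z(\phi_\infty,\sigma)}\leq\E z^Y.
\]
The function $m\mapsto z^m$ is convex, which settles $b=\infty$. By (\ref{eq:limits}) and Fatou's lemma, the strict inequality persists for large finite $b$.
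\end{proof}

\subsection{Role of the timing of exposure}

We now fix $\sigma$ and vary the exposure history. Write $X^\phi_a$ for the burden produced by $\phi$. Here convexity of $d$ is exactly the condition for the distribution functions to cross at most once, in the following sense.

\begin{theorem}\label{thm:timing}
The following are equivalent.
\begin{enumerate}[(i)]
\item The total death rate $d$ is convex.
\item Whenever $\phi_1$ is earlier than $\phi_2$ and $0\leq k<l$,
\[
\Prob(X_a^{\phi_1}>k)\leq\Prob(X_a^{\phi_2}>k)\quad\text{implies}\quad\Prob(X_a^{\phi_1}>l)\leq\Prob(X_a^{\phi_2}>l).
\]
\end{enumerate}
If these hold, $\phi_1$ is earlier than $\phi_2$, and the two mean burdens are equal, then $X_a^{\phi_1}\cx X_a^{\phi_2}$. If also $\sigma$ is not constant and $\int_0^a|\phi_1-\phi_2|>0$, then $X_a^{\phi_1}$ has the strictly smaller variance.
\end{theorem}

\begin{proof}
Assume (i), and put $h_1=(\phi_1-\phi_2)_+$ and $h_2=(\phi_2-\phi_1)_+$. If $\int h_1=0$, the conclusion in (ii) holds by monotonicity. If $\int h_1>0=\int h_2$, its hypothesis never holds, by (\ref{eq:dphi}). So suppose both integrals are positive. For $(x,y)\in[0,1]^2$, let $G_k(x,y)$ be the tail probability under the history
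\[
\min(\phi_1,\phi_2)+xh_1+yh_2.
\]
By (\ref{eq:dphi}), $G_k$ has continuous positive partial derivatives away from the origin. Their ratio is
\[
R_k=\frac{\partial_xG_k}{\partial_yG_k}=\frac{\int_0^{t_0}h_1(s)K(s,k)\,\dd s}{\int_{t_0}^ah_2(t)K(t,k)\,\dd t}.
\]
Multiplying (\ref{eq:tpK}) by $h_1(s)h_2(t)$ and integrating gives $R_l\leq R_k$.

We now follow a level curve, as in the Spence-Mirrlees argument of comparative statics \citep{MS:94}. Suppose $G_k(1,0)\leq G_k(0,1)$. For $x<1$,
\[
G_k(x,0)<G_k(1,0)\leq G_k(x,1),
\]
so there is a unique $y(x)\in(0,1]$ with $G_k(x,y(x))=G_k(1,0)$. With $y(1)=0$, this function is continuous on $[0,1]$, and $y'=-R_k$ on $(0,1)$. Hence
\begin{equation}
\frac{\dd}{\dd x}G_l(x,y(x))=(R_l-R_k)\,\partial_yG_l\leq0. \label{eq:level}
\end{equation}
Thus $G_l(1,0)\leq G_l(0,y(0))\leq G_l(0,1)$, which is (ii).

Conversely, suppose $v(k)>v(k+1)$ for some $k$, and take $a=1$ and $\phi=1$. Fix $j$. Paths that end at $j$ and have one jump in $[1-\varepsilon,1]$ have probability $O(\varepsilon)$, and on them $1-w_{1-\varepsilon,1}=O(\varepsilon)$. Those with more jumps there have probability $O(\varepsilon^2)$, because their last two jumps start from states no larger than $j+2$. Therefore
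\[
K(1-\varepsilon,j)=p_1(j)\{1-\varepsilon v(j)+o(\varepsilon)\}.
\]
So for some $s\in(0,1)$ we have $K(s,k+1)/K(s,k)>K(1,k+1)/K(1,k)$. Let $h_1$ and $h_2$ be positive multiples of the indicators of short disjoint intervals at $s$ and at $1$. The multiples can be chosen so that
\[
\int_0^1\{h_1(t)-h_2(t)\}K(t,k)\,\dd t<0<\int_0^1\{h_1(t)-h_2(t)\}K(t,k+1)\,\dd t.
\]
By (\ref{eq:dphi}), the histories $\phi_i=1+\varepsilon h_i$ violate (ii) for small $\varepsilon$.

Finally, assume (i) and equal means. The differences $\Prob(X_a^{\phi_2}>k)-\Prob(X_a^{\phi_1}>k)$ sum to zero, and by (ii) they stay non-negative once they are non-negative. Their tail sums are therefore non-negative, which is the convex order.

Under the last two assumptions of the theorem, equality of the means forces both $(\phi_1-\phi_2)_+$ and $(\phi_2-\phi_1)_+$ to have positive integral, and $v(l)>v(0)$ for some $l$. The strict case of Lemma \ref{lem:tp}(ii) gives $R_l<R_0$ for $x>0$. If $G_0(1,0)=G_0(0,1)$, then (\ref{eq:level}) with $k=0$ yields $G_l(1,0)<G_l(0,1)$. So the two distributions differ. The identity $\E X(X-1)=2\sum_{j\geq1}\E(X-j)_+$ now gives the strict inequality of variances.
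\end{proof}

A monotone history crosses any constant at most once. So, for convex $d$ and a given age and mean, a cohort with falling exposure lies below $\pi^a(\mu,\sigma)$ in the convex order, and a cohort with rising exposure lies above it.

Of two cohorts with constant infection rates and the same mean, the older has the lower rate, and hence the earlier history. If $d$ is convex and $\sigma$ is not constant, the variance of $\pi^a(\mu,\sigma)$ is therefore strictly decreasing in $a$. For such a $\sigma$, the mean and variance of a cohort determine both its age and its constant infection rate. It also follows that the age condition in Theorem \ref{thm:main} is necessary when $\sigma_1=\sigma_2$ is not constant.

\subsection{The most and least aggregated burdens}

Theorem \ref{thm:timing} suggests that the extremes come from very recent exposure, and from very heavy exposure that has since stopped. To describe the second, suppose $d$ is convex and $\sum_m1/d(m)<\infty$. Let $E_1,E_2,\ldots$ be independent standard exponential variables, and define
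\[
D^n_t=\sum_{k=0}^{n-1}\mathbf 1\left(\sum_{m=k+1}^n\frac{E_m}{d(m)}>t\right),\qquad D_t=\sum_{k\geq0}\mathbf 1(U_k>t),\qquad U_k=\sum_{m>k}\frac{E_m}{d(m)}.
\]
Then $D^n$ is the pure death process started from $n$, and $D_t^n$ increases to $D_t$, the process started from infinity.

Extend $d$ by linear interpolation. By Jensen's inequality, $y(t)=\E D_t^n$ satisfies $y'\leq-d(y)$, so $\int_{y(t)}^\infty\dd z/d(z)\geq t$. This bounds $y(t)$ uniformly in $n$, and so $\E D_t<\infty$ for $t>0$. The mean $\E D_t=\sum_k\Prob(U_k>t)$ is continuous and decreases strictly from $\infty$ to $0$. Let $t(\mu)$ be the time at which it equals $\mu$.

\begin{theorem}\label{thm:extreme}
Let $X_a$ be the burden under any exposure history, at any finite age, and suppose $\E X_a=\mu>0$.
\begin{enumerate}[(i)]
\item Under (\ref{eq:sigma}) alone, $X_a\cx\Poi(\mu)$.
\item If $d$ is convex and $\sum_m1/d(m)<\infty$, then $D_{t(\mu)}\cx X_a$.
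\end{enumerate}
Each bound is a weak limit of burden distributions with mean $\mu$, so neither can be improved.
\end{theorem}

\begin{proof}
(i) We may take $\phi$ to be left-continuous. Every $X_t$ is stochastically dominated by the equilibrium with infection rate $\sup\phi$, under which $d$ has finite mean. So $\E d(X_t)$ is continuous, and $\mu_t=\E X_t$ has left derivative $\phi(t)-\E d(X_t)$. Let $Y_t\sim\Poi(\mu_t)$ and
\[
\Delta_k(t)=\E(k-Y_t)_+-\E(k-X_t)_+=\E(Y_t-k)_+-\E(X_t-k)_+.
\]
Suppose this is negative somewhere. It is at least $-\E(N-k)_+$, which tends to zero as $k\to\infty$, so it attains a negative minimum over $k\geq0$ and $t\in[0,a]$. At the minimum, $k\geq1$, $t>0$ and $\mu_t>0$.

Put $\bar\sigma=\E d(X_t)/\mu_t$. Chebyshev's inequality for the size-biased law of $X_t$ gives $\E[d(X_t);X_t\leq k]\leq\bar\sigma\,\E[X_t;X_t\leq k]$. Taking left derivatives, and using $\E[Y_t;Y_t\leq k]=\mu_t\Prob(Y_t<k)$, we get
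\begin{align*}
\frac{\dd}{\dd t}\E(k-X_t)_+&\leq-\phi(t)\Prob(X_t<k)+\bar\sigma\,\E[X_t;X_t\leq k],\\
\frac{\dd}{\dd t}\E(k-Y_t)_+&=-\phi(t)\Prob(Y_t<k)+\bar\sigma\,\E[Y_t;Y_t\leq k].
\end{align*}
For integers $m\geq0$,
\[
\mathbf 1(m<k)=(k-m)_+-(k-1-m)_+,\qquad m\mathbf 1(m\leq k)=k(k+1-m)_+-(k+1)(k-m)_+.
\]
At the minimum, therefore,
\[
\Delta_k'\geq\phi(t)(\Delta_{k-1}-\Delta_k)+\bar\sigma k(\Delta_{k+1}-\Delta_k)-\bar\sigma\Delta_k>0.
\]
The left derivative at a minimum cannot be positive, so (i) holds. Sharpness follows from (\ref{eq:limits}).

(ii) Expose a host at rate $n$ for $n$ units of time, and let $B_n$ be its burden, taken independent of the $E_m$. The argument in Section \ref{sec:mean} shows that $B_n\to\infty$ in probability. For large $n$, follow this with a period of zero exposure, whose length $t_n$ is chosen so that the final burden $D^{B_n}_{t_n}$ has mean $\mu$. When $n\geq\max(a,\sup\phi)$, this history is earlier than $\phi$, so Theorem \ref{thm:timing} gives $D^{B_n}_{t_n}\cx X_a$.

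By dominated convergence, $\E D_t^{B_n}\to\E D_t$ for each $t>0$. These means are decreasing in $t$, and the limit is strictly decreasing, so $t_n\to t(\mu)$. Almost surely no $U_k$ equals $t(\mu)$, so $D^{B_n}_{t_n}\to D_{t(\mu)}$ in probability. This proves both the bound and its sharpness.
\end{proof}

\begin{corollary}\label{cor:vmr}
Suppose $d$ is convex and $d(m)\sim m^\rho$ for some $\rho>1$. Over all ages and exposure histories giving mean $\mu$, the supremum of the variance-to-mean ratio is $1$, and the infimum tends to $1/(2\rho-1)$ as $\mu\to\infty$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:extreme}, all these burdens, and $D_{t(\mu)}$, have fourth central moment at most $\mu+3\mu^2$. Variances therefore converge along the two approximating sequences. So the supremum is $1$ and the infimum is $\operatorname{Var}(D_{t(\mu)})/\mu$.

The central limit theorem for $D_t$ as $t\to0$ is known \citep{BMR:16}, and we include the short argument. We have $\operatorname{Var}U_k\sim k^{1-2\rho}/(2\rho-1)$, and $U_k$ is asymptotically normal by Lyapunov's theorem. Choose $n=n(t)$ with $\E U_n\leq t<\E U_{n-1}$. For $k=\lfloor n+z\sqrt n\rfloor$ we have $t-\E U_k=(z+o(1))n^{1/2-\rho}$. Since $\{D_t>k\}=\{U_k>t\}$, it follows that $(D_t-n)/\sqrt n$ converges to a centred normal law with variance $1/(2\rho-1)$.

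Take $t=t(\mu)$. Both $(D_t-n)/\sqrt n$ and $(D_t-\mu)/\sqrt\mu$ are tight, so $\mu=n+O(\sqrt n)$. The fourth moment bound then gives $\operatorname{Var}D_{t(\mu)}\sim\mu/(2\rho-1)$.
\end{proof}

\begin{example}[Conway-Maxwell-Poisson rates]
For $\nu>1$, the variance-to-mean ratio at equilibrium tends to $1/\nu$ as the mean grows \citep{DG:16}. By Corollary \ref{cor:vmr}, varying the exposure can reduce this limit to $1/(2\nu-1)$, and no further.
\end{example}

\begin{example}[Bessel rates]
For $d(m)=m(m+\nu)$, the variable $D_t$ is distributed as the number of lines of descent at time $2t$ in Kingman's coalescent with mutation parameter $\nu+1$ \citep{Tav:84}. That distribution is thus the sharp lower bound for the burden. The infimum of the variance-to-mean ratio tends to $1/3$ as the mean grows.
\end{example}

\section{Concluding remarks}

At equilibrium, the distribution of the burden is fixed by its mean and the relative sizes of the death rates. At finite ages it also depends on when the parasites were acquired. For convex total death rates and a fixed mean, greater age, earlier exposure and stronger density dependence (with $\sigma(1)$ fixed) all reduce aggregation. A difference in aggregation between two cohorts with the same mean therefore need not reflect any difference in parasite mortality.

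Convexity is necessary for the crossing property in Theorem \ref{thm:timing}, and Proposition \ref{prop:fail} shows that it cannot simply be dropped from Theorem \ref{thm:main}. We have not determined the weakest condition under which the convex orderings hold. Our comparisons are also between cohorts whose members share an age and an exposure history. We do not know whether they extend to samples of mixed ages, or to finite-age cohorts in which susceptibility varies between hosts.

\end{document}
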